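# How to Imitate Many? Improving Rules for Multi-Armed Bandits with Any Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Members of a finite population repeatedly choose among $n$ actions with independent, bounded payoffs. After each round everyone observes $M$ others, drawn by a symmetric sampling procedure, and bases her next choice on that round alone. A rule is improving if it never lowers expected payoffs, whatever the payoff distributions. Schlag characterized these rules for $M=1$ and later studied $M=2$. We characterize them for all $M$ and $n$. They imitate, their net switching is a sum of pairwise payoff differences with rates set by the remaining observations, and the rates satisfy an explicit hierarchy of semidefiniteness conditions. An improving rule that is always at least as good as every other exists if and only if $M=1$, or there are two actions and payoffs are binary. In the latter case it is the randomized form of Fisher's exact test. For two actions and random sampling we also construct an improving rule that is asymptotically best as $M$ grows, provided both population shares and the sum of the payoff variances stay away from zero.

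*JEL Classification:* C72, C79, D83.

*Keywords:* social learning, imitation, multi-armed bandit, improving rule, multiple sampling, unbiased test.

## 1 Introduction

People who copy others usually have more than one example to look at. They may follow the most successful person they know, or the action with the best average record (Ellison and Fudenberg [2]). We ask which ways of using several examples can be trusted when the payoff distributions are unknown.

Schlag [11, Theorem 1] answers this for a single example. Call a rule *improving* if it never lowers expected payoffs, in any population state and any bandit. Such a rule must imitate, and the net probability of switching between two individuals must be a nonnegative constant times their payoff difference. These conditions are also sufficient. The proportional imitation rule with the largest feasible constant is *dominant*: no improving rule ever does better. With two examples, Schlag [12] finds that dominant rules no longer exist and selects a variant of proportional imitation. Hofbauer and Schlag [6] study one particular improving rule, sequential proportional observation, for any sample size. We know of no characterization of the improving rules for three or more examples.

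Our main result, Theorem 1, gives one for every sample size $M$, every finite set of actions and every symmetric sampling procedure. Payoffs are independent and bounded, as in [11]. The prescription has three parts:

- choose only actions that were observed;
- make net switching a sum over pairs of observed individuals, each term being the pair's payoff difference times a rate that may depend on all payoffs *except those of the pair*;
- use rates that are nonnegative, in a matrix sense made precise in Section 6.

For $M=1$ no payoffs lie outside the pair, so the rates are constants and Schlag's theorem results. In general the third requirement is a hierarchy of inequalities. Some such complication is unavoidable, since for $M\ge3$ it is coNP-hard to decide whether a rule is improving.

The characterization also lets us settle when a dominant rule exists (Theorem 2). Besides $M=1$ there is exactly one case: two actions with binary payoffs, for any $M$. The dominant rule then performs the randomized Fisher test, at a level equal to the action's share in the sample. An extension of this rule to arbitrary bandits is never worse than sequential proportional observation, and is sometimes better once $M\geq3$.

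For two actions and general payoffs, dominance returns in the limit. Under random sampling, one sequence of improving rules attains a fraction tending to one of the largest possible improvement (Theorem 3). This holds uniformly as long as both population shares and the sum of the payoff variances are bounded away from zero.

Sections 2 and 3 set out the model. Section 4 proves a lemma about bandits with tied means, and Section 5 uses it to rule out familiar rules. Section 6 contains the characterization. Section 7 treats dominance and Section 8 large samples. Section 9 discusses related work. Theorems 1 and 3 are proved in the appendices.

## 2 Payoffs and Sampling

The set of actions is $A=\{1,\dots,n\}$, $n\ge2$. Payoffs lie in a known set $X$ with $\{0,1\}\subseteq X\subseteq[0,1]$. After rescaling, the model in [11] is the case $X=[0,1]$. A *bandit* $P=(P_i)_{i\in A}$ assigns to each action a finitely supported distribution on $X$, with mean $\pi_i$. We write $\delta_x$ for the point mass at $x$ and $\beta_t=(1-t)\delta_0+t\delta_1$. A bandit with $P_i=\beta_{\pi_i}$ for all $i$ is *binary*.

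Fix $M\ge1$ and put $K=M+1$. The population $W$ has $N\ge K$ members. A *state* $s\in A^W$ lists their actions. Payoffs are drawn independently across individuals. Each individual then samples an ordered list of $M$ distinct others and sees their actions and payoffs. Sampling does not depend on actions or payoffs.

Choose an individual $c_1$ uniformly at random, and let $c_2,\dots,c_K$ be her sample. We call $(c_1,\dots,c_K)$ a *group*. Throughout, sampling is *symmetric*: the distribution of the group is invariant under permutations of its positions. For $M=1$ this is the condition in [11]. An example is *random sampling*, where all groups are equally likely. Unless stated otherwise, the symmetric procedure is arbitrary and fixed.

## 3 Behavioral Rules and Improvement

Member $k$ of a group supplies an observation $o_k=(a_k,x_k)$, her action and her payoff. Write $o=(a,x)$ for the whole list and $o_{-kl}$ for the list without members $k$ and $l$.

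A *rule* is a map $F:(A\times X)^K\to\Delta(A)$, giving the distribution of the next action of member 1. It is *imitating* if $F(o)$ is always supported on $\{a_1,\dots,a_K\}$. Let $\psi(o)$ be the average of $F$ over all orderings of $o$, and let $e_i$ be the $i$th unit vector. The *net switching* of $F$ is

$$D(o)=\psi(o)-\frac1K\sum_{k=1}^K e_{a_k}.$$

It is symmetric in the observations and takes values in $\mathbb R^n_0$, the vectors whose coordinates sum to zero. Any symmetric $\psi$ with values in $\Delta(A)$ is itself a rule.

Draw a group in state $s$ and bandit $P$. By symmetry of sampling, $H_F(s,P)=E[D(o)]$ is the expected change in population shares when everybody uses $F$. The *expected improvement* is

$$EIP_F(s,P)=\pi\cdot H_F(s,P)=E[\gamma_F(a,P)],\qquad \gamma_F(a,P)=\pi\cdot E[D(o)\mid a].\tag{1}$$

We call $\gamma_F(a,P)$ the *gain* in a group with actions $a$. As in [11], $EIP_F$ is also the expected payoff increase of one individual who uses $F$ and replaces a random member of the population.

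A rule is *improving* if $EIP_F(s,P)\ge0$ for all $s$ and $P$. An improving rule $F$ is *dominant* if $EIP_F(s,P)\ge EIP_{F'}(s,P)$ for all $s$, all $P$ and all improving $F'$.

## 4 A Preliminary Lemma

When all actions have the same mean, an improving rule produces no expected movement. This holds for each kind of group separately, although improvement is required only of the population as a whole.

**Lemma 1.** *Let $F$ be improving. Then $F$ is imitating. Moreover, let $a\in A^K$ and $t\in(0,1)$, and let $\mu_1,\dots,\mu_K$ be finitely supported signed measures on $X$ with $\int(x-t)\,d\mu_k(x)=0$. Then*

$$\int D(a,x)\,d\mu_1(x_1)\cdots d\mu_K(x_K)=0.\tag{2}$$

**Proof.** Let all means in $P$ equal $t$. Replace $P_i$ by $(1-\varepsilon)P_i+\varepsilon\delta_y$, where $y\in\{0,1\}$. In the new bandit the expected improvement is $\varepsilon(y-t)$ times the $i$th coordinate of $H_F$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, for both values of $y$ and every $i$, gives $H_F(s,P)=0$ in every state.

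Put $h(a)=E[D(o)\mid a]$, with payoffs drawn from $P$. We show $h(a)=0$ by induction on the number $d$ of entries of $a$ that differ from 1. Take a group of positive probability, give it the actions $a$, and give everybody else action 1. Any group either contains all $d$ exceptional individuals, in which case its actions are a permutation of $a$, or contains fewer. By the induction hypothesis, $H_F(s,P)$ is therefore a positive multiple of $h(a)$. Hence $h(a)=0$.

Suppose now that the $\mu_k$ are probability measures. For weights $w_k>0$, let $P_i$ be proportional to $\sum_{k:a_k=i}w_k\mu_k$, and let $P_i=\beta_t$ if $i$ does not occur in $a$. After clearing denominators, $h(a)=0$ is a polynomial identity in $w$. By symmetry of $D$, the coefficient of $w_1\cdots w_K$ is a positive multiple of the integral in (2).

Every finite subset of $X$ lies in the support of some finitely supported probability measure $\nu$ with mean $t$. Writing a signed $\mu_k$ as $(\mu_k+C\nu)-C\nu$ with $C$ large, we obtain (2) in general by multilinearity.

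Finally, if $i$ does not occur in $a$, then $D_i(a,\cdot)\ge0$. Apply (2) with every $\mu_k$ equal to a $\nu$ whose support contains $x_1,\dots,x_K$. This gives $D_i(a,x)=0$, and so $F(a,x)_i=0$. ∎

## 5 The Drawback of 'Imitate the Best'

Schlag [11] shows that 'imitate if better' is not improving. Larger samples do not rescue it, or any other deterministic rule that produces net switching.

**Proposition 1.** *Let $X$ be infinite. If an improving rule takes only finitely many values, then its net switching is identically zero.*

**Proof.** Fix $(a,x)$. For points $y_1<\dots<y_K$ of $X$, record the $2^K$ values of $D(a,\cdot)$ obtained by replacing a subset of the coordinates of $y$ with the corresponding coordinates of $x$. Only finitely many records are possible. By Ramsey's theorem there are points $y_1<y_1'<\dots<y_K<y_K'$ all of whose $K$-element subsets have the same record.

Choose $c_k$ so that $\mu_k=\delta_{x_k}+c_k(\delta_{y_k'}-\delta_{y_k})$ has mean $1/2$, and expand (2). Every term containing a factor $\delta_{y_k'}-\delta_{y_k}$ vanishes. What remains is $D(a,x)=0$. ∎

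In particular, when $X=[0,1]$, neither 'imitate the best' nor 'imitate the best average', with ties broken uniformly, is improving for any $M$.

## 6 A Characterization for Every Sample Size

A *system of rates* is a family of bounded functions

$$\sigma_{ij}:(A\times X)^{M-1}\to\mathbb R_0^n\qquad(i,j\in A),$$

each symmetric in its $M-1$ arguments, with $\sigma_{ji}=-\sigma_{ij}$. In particular $\sigma_{ii}=0$. Rates are vectors because a payoff difference between two actions may also affect switching to a third.

To state the sign condition, let $z$ be an $n\times L$ table with entries in $X$, where $L\ge K$. Row $i$ lists possible payoffs of action $i$. Draw a group in state $s$. Independently, draw distinct columns $h_1,\dots,h_K$ uniformly at random, and give member $k$ the payoff $x_k=z_{a_kh_k}$. Let $\Pi$ be the orthogonal projection onto $\mathbb R_0^n$, and let $y,y'$ be the images under $\Pi$ of columns $h_1,h_2$. Define two $n\times n$ matrices by the finite averages

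$$R(s,z)=E\sum_{k<l}\sigma_{a_ka_l}(o_{-kl})\,(e_{a_k}-e_{a_l})^{\top},\qquad Q(z)=E\big[(y\cdot y')\,\Pi-y\,y'^{\top}\big].\tag{3}$$

The first matrix collects the rates. The second does not depend on the rule, and it vanishes when $n=2$.

**Theorem 1.** *For any $M\ge1$, any $n\ge2$ and any symmetric sampling procedure, a rule $F$ is improving if and only if*

*i) $F$ is imitating;*

*ii) there is a system of rates such that, for all $o$,*

$$D(o)=\sum_{k<l}(x_k-x_l)\,\sigma_{a_ka_l}(o_{-kl});\tag{4}$$

*iii) for every $\varepsilon>0$ there are $\lambda\ge0$ and $L\ge K$ such that*

$$v\cdot\big(R(s,z)+\lambda Q(z)\big)v\ \ge\ -\varepsilon|v|^2$$

*for all states $s$, all tables $z\in X^{n\times L}$ and all $v\in\mathbb R^n$.*

*If $F$ is improving, then iii) holds for every system of rates that satisfies (4).*

**Proof.** See Appendix A. ∎

All three conditions concern realized payoffs and make no reference to a bandit. To interpret iii), fill a table $Z$ with independent payoffs from $P$. The proof shows that

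$$H_F(s,P)=E[R(s,Z)+\lambda Q(Z)]\,\pi .$$

After adding $\varepsilon\Pi$, each realization of this matrix is an antisymmetric matrix plus a sum of terms $ww^\top$ with $w\in\mathbb R^n_0$. The antisymmetric part leaves average payoffs unchanged. Each $w$ is a multiple of the difference between two lotteries over actions, and $ww^\top\pi$ moves weight toward the better lottery in proportion to its advantage. Thus, up to an arbitrarily small error, the expected adjustment consists of proportional imitation between lotteries and a circulation that does not affect payoffs.

For $M=1$, conditions i) and ii) say that

$$F(i,x,j,y)_j-F(j,y,i,x)_i=c_{ij}(y-x)\qquad(i\ne j)$$

for constants $c_{ij}=c_{ji}$, which cannot exceed 1. The gain in such a pair is $\frac12c_{ij}(\pi_i-\pi_j)^2$. States containing only $i$ and $j$ show that iii) amounts to $c_{ij}\ge0$. This is Theorem 1 of [11].

For two actions the result has a scalar form.

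**Corollary 1.** *Let $n=2$. A rule is improving for all population sizes and all symmetric sampling procedures if and only if*

$$D_1(o)=\sum_{k:a_k=1}\ \sum_{l:a_l=2}(x_k-x_l)\,\sigma(o_{-kl})$$

*for a bounded symmetric real function $\sigma$ whose expectation is nonnegative for every bandit and every list of $M-1$ actions. For $M\le2$ the last requirement means $\sigma\ge0$.*

**Proof.** The formula is the first coordinate of (4). In a group with $m$ users of action 1, the gain is $m(K-m)(\pi_1-\pi_2)^2E\sigma$. This proves sufficiency. Taking $N=K$ shows that $E\sigma\ge0$ is necessary when $\pi_1\ne\pi_2$, and continuity covers ties. For $M\le2$, use point masses. ∎

The following rules will serve as examples. Let

$$f(x,y)=\sum_{k=1}^M(x_k-y)\,r_k(x_{-k})$$

have bounded coefficients $r_k$ and take values in $[-M,1]$. Consider a group with $M$ users of action 1, whose payoffs in random order are $x$, and one user of action 2, whose payoff is $y$. The *lone-user rule* defined by $f$ chooses action 1 with probability $(M+f(x,y))/K$ and action 2 otherwise. In all other groups it never switches. It satisfies i) and ii), and its gain in the special groups is

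$$\frac1K(\pi_1-\pi_2)^2\sum_{k=1}^ME[r_k].\tag{5}$$

**Proposition 2.** *a) Let $M\le2$. A rule satisfying i) and ii) is improving if its expected improvement is nonnegative in all states whenever each $P_i$ has at most two atoms.*

*b) Let $M\ge3$, $b\geq 2$ and $|X|>b$. Some rule satisfying i) and ii) is not improving, although its expected improvement is nonnegative in all states whenever each $P_i$ has at most $b$ atoms.*

*c) Fix $M\ge3$, $n$ and the sampling procedure. It is coNP-hard to decide whether a rule, given as a rational table on a finite set $X$, is improving.*

**Proof.** a) Each rate depends on at most one payoff. So for fixed means, $EIP_F$ is affine in $(P_1,\dots,P_n)$. Each $P_i$ is a mixture of distributions with the same mean and at most two atoms.

b) and c) Take a graph on a finite subset of $X$ whose largest clique has size $\omega$. By the theorem of Motzkin and Straus [9], the maximum over distributions of the probability that two independent draws are adjacent is $1-1/\omega$. Define a lone-user rule by

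$$Mr_k(x_{-k})=1-\frac1b-\mathbf 1\{\text{the first two entries of }x_{-k}\text{ are adjacent}\}.$$

Here $|f|\le1$. By (5), the rule is improving exactly when $\omega\le b$, and its gain is nonnegative whenever $P_1$ has at most $b$ atoms. A complete graph on $b+1$ points proves b). The rule's table has polynomial size, so c) follows from the NP-hardness of the clique problem. ∎

## 7 Choosing among Improving Rules

We define two rules. Both begin by replacing each observed payoff $x$, independently, by a *success* (payoff 1) with probability $x$ and a failure (payoff 0) otherwise. Their gains therefore depend only on the means. Let $T$ be the number of successes in the group.

The rule $F^s$ imitates a uniformly chosen successful member, and does not switch if $T=0$. It is a version of sequential proportional observation [6, 12]. For binary payoffs its net switching is

$$D(o)=\sum_{k<l}\frac{(x_k-x_l)(e_{a_k}-e_{a_l})}{K\big(1+\sum_{j\ne k,l}x_j\big)},\qquad\text{so that}\qquad\gamma_{F^s}(a,P)\ge\frac1{K^2}\sum_{k<l}(\pi_{a_k}-\pi_{a_l})^2.\tag{6}$$

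The rule $F^*$ agrees with $F^s$ except in groups with exactly two actions $i<j$. Let $m$ members use $i$, and let $S$ of them be successful. Then $F^*$ chooses $i$ with probability $\varphi(S,T)$ and $j$ otherwise. Here $\varphi=1$ for $S>c(T)$ and $\varphi=0$ for $S<c(T)$. The threshold $c(T)$ and the value at the threshold are set so that $\varphi$ averages $m/K$ over the binary lists with $T$ successes.

This $\varphi$ is Tocher's [14] randomized form of Fisher's exact test, at level $m/K$. The next proof combines Lemma 1 with the classical argument for the optimality of that test.

**Lemma 2.** *In a binary bandit and a group with exactly two actions, $\gamma_{F^*}\ge\gamma_F$ for every improving rule $F$.*

**Proof.** Apply (2) with all $\mu_k=\beta_t$. The polynomials $t^T(1-t)^{K-T}$ are linearly independent. Hence, in any group with $m_i$ users of action $i$,

$$\psi_i\text{ averages }m_i/K\text{ over the binary lists with }T\text{ successes, for each }T.\tag{7}$$

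Now take a group with the two actions $i<j$. Let $0<\pi_i,\pi_j<1$ and $r=\pi_i(1-\pi_j)/(\pi_j(1-\pi_i))$. Given $T$, the probability of a list is proportional to $r^S$. For every list,

$$(r-1)(\varphi-\psi_i)\big(r^S-r^{c(T)}\big)\ge0.\tag{8}$$

Sum over the lists with $T$ successes. The terms involving $r^{c(T)}$ cancel by (7). Averaging over $T$ gives $(\pi_i-\pi_j)E[\varphi-\psi_i]\ge0$. Since $F$ is imitating, the left side equals $\gamma_{F^*}-\gamma_F$. Continuity covers means equal to 0 or 1. ∎

By (6) and Lemma 2, both $F^s$ and $F^*$ are improving.

**Theorem 2.** *Under any symmetric sampling procedure, a dominant rule exists if and only if either $M=1$, or $n=2$ and $X=\{0,1\}$. In both cases $F^*$ is dominant.*

**Proof.** Lemma 2 proves dominance when $n=2$ and $X=\{0,1\}$. It also does so when $M=1$, because the gains of every improving rule then depend only on the means. In the two remaining cases, suppose that $F$ is dominant.

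*Case 1: $M\ge2$ and $X$ contains a point $u\in(0,1)$.* Consider a state in which one individual uses action 2 and all others use action 1. Only groups containing that individual contribute to (1). Let $P_2=\delta_0$ and let $P_1$ be supported on $\{0,u,1\}$. With payoffs ordered as for lone-user rules, the gain is $\pi_1(1/K-E\psi_2(x,0))$. Define

$$q(w)=K\sum_{x\in\{0,u,1\}^M}\psi_2(x,0)\,w_{x_1}\cdots w_{x_M}.$$

This is a homogeneous polynomial in $(w_0,w_u,w_1)$ with nonnegative coefficients.

Any coefficients $r_k\in[0,1]$ with $f(x,0)\le1$ give $f\in[-M,1]$, and so define an improving lone-user rule. The choice $r_k=\prod_{j<k}(1-x_j)$ gives $1-f(x,0)=\prod_k(1-x_k)$. Dominance over this rule implies

$$q(w)\le\big(w_0+(1-u)w_u\big)^M\qquad\text{for all }w>0.$$

Letting $w_1\to\infty$ shows that $q$ does not depend on $w_1$. By (4), the polynomial $q(w)-(w_0+w_u+w_1)^M$ is divisible by $uw_u+w_1$. Substituting $w_1=-uw_u$ therefore yields $q(w)=(w_0+(1-u)w_u)^M$. In particular,

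$$K\psi_2(u,\dots,u,0)=(1-u)^M.$$

Now put $g(u)=\min\{1,1/(2u)\}$ and $g=0$ elsewhere. Then $\rho=1-x_1g(x_2)-x_2g(x_1)$ lies in $[0,1]$. Choose

$$r_1=g(x_2),\qquad r_2=g(x_1),\qquad r_k=\rho\prod_{3\le j<k}(1-x_j)\quad(k\ge3).$$

This gives an improving rule with $1-f(x,0)=\rho\prod_{k\ge3}(1-x_k)$. At $x=(u,\dots,u)$ the last expression equals $\max\{1-2u,0\}(1-u)^{M-2}$, which is less than $(1-u)^M$. So this rule beats $F$ when $P_1=\delta_u$, a contradiction.

*Case 2: $M\ge2$, $n\ge3$ and $X=\{0,1\}$.* Put $m=M-1$. Call a group *special* if it has $m$ users of action 1 and one user each of actions 2 and 3. Describe its payoffs by $(S,y,z)$: the number of successes of action 1, and the payoffs of actions 2 and 3.

Obtain $F^\varepsilon$ from $F^*$ by moving probability in special groups as follows:

- at $(0,1,1)$, move $\varepsilon$ from action 3 to action 2;
- at $(1,0,1)$, move $\varepsilon/m$ from action 1 to action 3;
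- at $(1,1,0)$, move $\varepsilon/m$ from action 2 to action 1.

All affected probabilities equal $1/2$ under $F^*$. Direct expansion shows that the gain changes by

$$\varepsilon(1-\pi_1)^{m-1}(\pi_1-\pi_2)(\pi_2-\pi_3)(\pi_1-\pi_3).$$

By (6), $F^\varepsilon$ is an improving rule for $\varepsilon=\pm K^{-2}$.

Give actions 2 and 3 to two individuals who belong to a common group of positive probability, and action 1 to everybody else. Groups that are not special contain at most two actions, and there $F$ gains no more than $F^\varepsilon$, by Lemma 2. So in special groups $F$ gains at least as much as $F^\varepsilon$, in every bandit and for either sign of $\varepsilon$.

The bandit $\pi=(0,1,1)$ now forces $\psi_1(0,1,1)=0$. In the bandit $\pi=(\eta,0,1)$, the action chosen by $F^\varepsilon$ has expected payoff

$$1-m\eta\left(\tfrac12-\tfrac\varepsilon m\right)+O(\eta^2).$$

Under $F$ it is at most $1-m\eta(1-\psi_3(1,0,1))+O(\eta^2)$. Taking $\varepsilon>0$ and $\eta\downarrow0$ gives $\psi_3(1,0,1)>1/2$. In the same way, $\pi=(\eta,1,0)$ and $\varepsilon<0$ give $\psi_2(1,1,0)>1/2$.

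The sum of $\psi_2+\psi_3$ over the lists with two successes thus exceeds $1+m/2+m/2=M$. By (7) it equals $\frac2K\binom K2=M$, a contradiction. ∎

Where it is not dominant, $F^*$ still has two useful properties.

**Corollary 2.** *a) Let $n=2$. For every state and every vector of means, $F^*$ maximizes among improving rules the infimum of the expected improvement over bandits with those means.*

*b) For every $n$, $EIP_{F^*}\ge EIP_{F^s}$ in all states and bandits. If $M\ge3$, the inequality is sometimes strict.*

**Proof.** The performance of $F^*$ depends only on the means. For $n=2$, no improving rule beats it in the binary bandit with those means. This proves a).

The inequality in b) follows from Lemma 2. For strictness, take a group with two users of action 1 and $K-2\ge2$ users of action 2. At $T=3$, the rule $F^s$ chooses action 1 with probability $1/3$ if $S=1$ and $2/3$ if $S=2$. One of these values of $S$ differs from $c(3)$, so (8) is strict there for distinct means in $(0,1)$. ∎

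## 8 Population Adjustment with Large Samples

Let $n=2$ and let sampling be random. Write $p$ for the population share of action 1, $V_i$ for the variance of $P_i$, and $\Phi$ for the standard normal distribution function. Put

$$\theta=(\pi_1-\pi_2)\sqrt{\frac{K}{V_1/p+V_2/(1-p)}},\qquad G=(\pi_1-\pi_2)\big[\Phi(\Phi^{-1}(p)+\theta)-p\big].$$

**Theorem 3.** *Let $n=2$ and let sampling be random. There are improving rules $F^\circ_M$, which do not depend on $N$, such that for every $\delta>0$,*

$$\frac{EIP_{F^\circ_M}(s,P)}{G}\to1\qquad\text{and}\qquad\sup_{F\text{ improving}}\frac{EIP_F(s,P)}{G}\to1\qquad\text{as }M\to\infty.$$

*Both limits are uniform over $N\ge K$, states with $\delta\le p\le1-\delta$, and bandits with $\pi_1\ne\pi_2$ and $V_1+V_2\ge\delta$.*

**Proof.** See Appendix B. ∎

Within this range, the expected share in the next round under $F^\circ_M$ is asymptotically

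$$p'=\Phi\big(\Phi^{-1}(p)+\theta\big).$$

For large samples this map takes the place of the replicator equation found in [11]. Its response to a small payoff difference grows like $\sqrt M$.

By contrast, the expected change in $p$ under $F^s$ is at most $|\pi_1-\pi_2|/(2\min_i\pi_i)$ in absolute value, however large the sample. This follows from (6), because a binomial variable $B$ with parameters $K-2$ and $t$ satisfies $E[1/(1+B)]\le1/((K-1)t)$.

## 9 Discussion

The model and the notions of improvement and dominance are due to Schlag [11]. The closest later work is [12]. Rates that depend on a third payoff already occur there, as does the failure of dominance for $M=2$ with an interval of payoffs. Theorems 1 and 2 cover all sample sizes, all finite action sets and all payoff sets $X$ allowed in Section 2.

The first step of Lemma 1, that improvement forbids expected movement at ties, has a counterpart for individual learning in Börgers, Morales and Sarin [1]. That step connects imitation with statistics. With two actions, it makes $\psi_1$ a test of equal means whose rejection probability under the null hypothesis is exactly the share of action 1 in the group.

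Hoeffding [5] showed that symmetric unbiased estimators of zero under known moment constraints have a leave-one-out form. The recent paper [7] uses his result to design exact tests for a single mean. Formula (4) is an analogue for several samples with an unknown common mean. This concerns only behavior at ties; condition iii) determines which rules of that form are improving. Its proof uses the idea of Finsler's lemma [3] and an averaging argument in the spirit of Pólya [10].

Converting bounded payoffs into successes and failures underlies sequential proportional observation, and Schlag [13] uses it to construct exact tests. The rule in Theorem 3 adapts an idea from testing by betting. Martinez-Taboada and Ramdas [8] obtain efficient inference for one bounded mean by tracking the conditional probability of a Gaussian rejection event; see also Voráček and Orabona [15]. We need a version for two samples of unequal size, and we need control of the *relative* error in the gain for arbitrarily small payoff differences.

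Our selection results are less complete than the characterization. With three or more actions and $M\ge2$, no rule is dominant, and we do not claim that $F^*$ is best under a weaker criterion. Theorem 3 does not cover nearly extinct actions or nearly deterministic bandits.

## A Proof of Theorem 1

**Necessity of i) and ii).** Lemma 1 gives i). For ii), put $\nu_x=\delta_x-\beta_x$. This signed measure has total mass zero and first moment zero.

Fix $a$ and expand $\delta_{x_k}=\nu_{x_k}+\beta_{x_k}$ in every coordinate. Then $D(a,x)=\sum_{B\subseteq\{1,\dots,K\}}D_B(x)$, where

$$D_B(x)=\int D(a,\cdot)\,\prod_{k\in B}d\nu_{x_k}\prod_{k\notin B}d\beta_{x_k}=\sum_{U\subseteq B^c}c_{B,U}(x_B)\,x^U .$$

Here $x^U=\prod_{k\in U}x_k$. The second equality holds because $\beta_x$ is affine in $x$. The coefficients $c_{B,U}$ are bounded and take values in $\mathbb R^n_0$.

By (2), the last expression vanishes when all $x_k$ with $k\notin B$ are replaced by a common $t\in(0,1)$. Hence $\sum_{|U|=d}c_{B,U}=0$ for each $d$. Fix one subset $U_d\subseteq B^c$ of each size $d$. Then

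$$D_B(x)=\sum_{U\subseteq B^c}c_{B,U}(x_B)\big(x^U-x^{U_{|U|}}\big).$$

Two subsets of $B^c$ of equal size are linked by successive exchanges of one element. Each exchange changes the monomial by $(x_k-x_l)x^{U'}$, with $k,l\notin U'\cup B$. Doing this for every $a$, we obtain

$$D(o)=\sum_{k\ne l}(x_k-x_l)\,\tau_{kl}(a_k,a_l,o_{-kl})$$

for bounded functions $\tau_{kl}$ with values in $\mathbb R^n_0$.

Average this identity over all orderings of $o$. The left side is unchanged. On the right, the $\tau_{kl}$ are replaced by a single function $\tau$ that is symmetric in its last $M-1$ observations. The rates $\sigma_{ij}=\tau(i,j,\cdot)-\tau(j,i,\cdot)$ then satisfy (4).

**Sufficiency.** Take any system of rates satisfying (4). Let $\bar R(s,P)$ be the first expectation in (3), with payoffs drawn independently from $P$ instead of from a table. Put

$$u=\Pi\pi,\qquad\bar Q(P)=|u|^2\,\Pi-uu^\top.$$

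Both matrices have zero row and column sums. Given the actions, $x_k-x_l$ is independent of $o_{-kl}$. Therefore

$$H_F(s,P)=\bar R(s,P)\pi,\qquad EIP_F(s,P)=u\cdot\bar R(s,P)u,\qquad\bar Q(P)\pi=0.\tag{9}$$

Let $Z$ be a table with independent entries, those in row $i$ having distribution $P_i$. Since distinct columns are used in (3), we have $E[R(s,Z)]=\bar R(s,P)$ and $E[Q(Z)]=\bar Q(P)$. Taking $v=\pi$ and expectations in iii) gives $EIP_F(s,P)\ge-\varepsilon|\pi|^2$ for every $\varepsilon>0$. So $F$ is improving.

**Necessity of iii).** Let $F$ be improving, and take any system of rates satisfying (4). Since the rates are bounded, there is $C>0$ with the following two properties in the operator norm. First, $\|\bar R(s,P)\|\le C$. Second, $\|\bar R(s,P)-\bar R(s,P')\|\le C\eta$ whenever $P'=(1-\eta)P+\eta P''$ for some bandit $P''$. The second holds because the $K$ payoffs under $P$ and $P'$ can be coupled to agree with probability at least $1-K\eta$.

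Fix $\varepsilon>0$. Choose $\eta\in(0,1)$ with $C\eta\le\varepsilon/2$, and put $\lambda=72C^2/(\varepsilon\eta^2)$. We claim that for all $s$, $P$ and $v$,

$$v\cdot\big(\bar R(s,P)+\lambda\bar Q(P)\big)v\ge-\frac\varepsilon2|v|^2.\tag{10}$$

It suffices to treat unit vectors $v\in\mathbb R^n_0$. Note that $\bar Q(P)$ is positive semidefinite.

Suppose first that $|u|\le\eta/4$. The numbers

$$t_i=\frac12+\frac{v_i}4-\frac{1-\eta}{\eta}\,u_i$$

lie in $[0,1]$. The bandit $P_i'=(1-\eta)P_i+\eta\beta_{t_i}$ has $\Pi\pi'=\eta v/4$. Since $F$ is improving, (9) gives $v\cdot\bar R(s,P')v\ge0$. Thus $v\cdot\bar R(s,P)v\ge-C\eta$, and (10) follows.

Suppose next that $|u|>\eta/4$. Write $v=cu/|u|+w$ with $w\perp u$, so that $|c|,|w|\le1$. Since $u\cdot\bar Ru\ge0$, we have $v\cdot\bar Rv\ge-3C|w|$. Also $v\cdot\bar Qv=|u|^2|w|^2$. The left side of (10) is therefore at least

$$-3C|w|+\frac{\lambda\eta^2}{16}|w|^2\ \ge\ -\frac{36C^2}{\lambda\eta^2}=-\frac\varepsilon2 .$$

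This proves (10).

Given a table $z$, let $P^z_i$ be the empirical distribution of row $i$. If the columns in (3) were drawn with replacement, the two averages would be $\bar R(s,P^z)$ and $\bar Q(P^z)$. A repeated column has probability at most $K^2/L$, and the matrices being averaged are uniformly bounded. So for large $L$,

$$\big\|R(s,z)+\lambda Q(z)-\bar R(s,P^z)-\lambda\bar Q(P^z)\big\|\le\frac\varepsilon2$$

for all $s$ and $z$. Together with (10), this gives iii). ∎

## B Proof of Theorem 3

Write $\Delta=\pi_1-\pi_2$. For a group with $m_i$ users of action $i$, put $\alpha=m_1/K$ and $\tau^2=V_1/m_1+V_2/m_2$.

**The rule.** Let $J=\lfloor K^{3/4}\rfloor$ and $b_i=\lfloor m_i/J\rfloor-1$. If some $b_i<1$, do not switch. Otherwise put the payoffs of each action $i$ in random order. Let $\hat V_i$ be the empirical variance of the first $J$, and divide the next $Jb_i$ into $J$ blocks of length $b_i$. Set

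$$\hat\tau^2=\frac{\hat V_1}{m_1}+\frac{\hat V_2}{m_2}+\frac1{K^2},\qquad\Psi(t,y)=\Phi\!\left(\frac{y+\Phi^{-1}(\alpha)}{\sqrt{1-t}}\right).$$

Let $\zeta_j$ be the $j$th block average of action 1 minus that of action 2, divided by $J\hat\tau$. Put $Y_j=\zeta_1+\dots+\zeta_j$ and $\ell_j=\Psi_y((j-1)/J,Y_{j-1})>0$.

Starting from $w_0=\alpha$, define $w_j=w_{j-1}+\lambda_j\zeta_j$. Here $\lambda_j=\ell_j$ if both numbers $w_{j-1}\pm\ell_j/(J\hat\tau)$ lie in $[0,1]$, and $\lambda_j=0$ otherwise. Then every $w_j$ lies in $[0,1]$. The rule $F^\circ_M$ chooses action 1 with probability $w_J$.

Block $j$ is independent of $\lambda_j$ and $\hat\tau$. Hence for every $\nu\le J$,

$$E[w_\nu]-\alpha=\Delta\,E\Big[\frac1{J\hat\tau}\sum_{j\le\nu}\lambda_j\Big].\tag{11}$$

So the gain is nonnegative in every group, and $F^\circ_M$ is improving.

**Reduction to typical groups.** Take any sequence of populations, states, bandits and improving rules in the stated range, with $M\to\infty$. The construction is symmetric in the two actions. Passing to a subsequence, we may thus assume $\Delta>0$, $p\to p_0$ and $\theta\to\theta_0\in[0,\infty]$. Put $q=\Phi^{-1}(p_0)$. If $\theta_0=\infty$, then $G/\Delta\to1-p_0$. Otherwise

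$$\frac{G}{\Delta\theta}\to\kappa:=\int_0^1\Phi'(q+\theta_0t)\,dt>0 .$$

Since $\theta\ge\Delta\sqrt{2\delta K}$, in both cases $G\ge c\Delta^2$ eventually, for some $c>0$.

Call a group *typical* if $|\alpha-p|\le K^{-1/4}$. By Hoeffding's inequality for sampling without replacement [4], the other groups have total probability at most $2e^{-2\sqrt K}$. Mixing $P_1$ with $\delta_0$ and $P_2$ with $\delta_1$, each with weight $\Delta/(1+\Delta)$, makes the means equal and interior. Lemma 1 and a coupling then give $|E\psi_1-\alpha|\le K\Delta$ in every group, for every improving rule. So atypical groups contribute $o(G)$ to the expected improvement.

Along any sequence of typical groups, $\alpha\to p_0$ and $\Delta/\tau\sim\theta$. We may therefore redefine $\theta=\Delta/\tau$. Note that $\tau^2\ge\delta/K$. It remains to prove the following along every such sequence.

(a) If $\theta_0<\infty$, then $\limsup\,(E\psi_1-\alpha)/\theta\le\kappa$ for improving rules.

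(b) If $\theta_0<\infty$, then $\liminf\,(Ew_J-\alpha)/\theta\ge\kappa$. If $\theta_0=\infty$, then $Ew_J\to1$.

For $\theta_0=\infty$ the upper bound follows from $\psi_1\le1$.

**Proof of (a).** Put $Z_k=(x_k-\pi_1)/(m_1\tau)$ for users of action 1 and $Z_k=-(x_k-\pi_2)/(m_2\tau)$ for users of action 2. These variables are independent, centered and uniformly $O(K^{-1/2})$. Their sum $Z$ has variance 1 and is asymptotically standard normal.

For large $K$, the product $\Lambda=\prod_k(1-\theta Z_k)$ is the likelihood ratio of another bandit with the same supports. Its means are $\pi_1-\Delta V_1/(m_1\tau^2)$ and $\pi_2+\Delta V_2/(m_2\tau^2)$. They are equal, and they are interior because some $V_i$ is positive. Lemma 1 gives $E[\psi_1\Lambda]=\alpha$.

Let $\theta_0>0$. Since $\sum_kZ_k^2\to1$ in probability, $\log\Lambda+\theta_0Z+\theta_0^2/2\to0$ in probability. With $c_0=\exp(-\theta_0q-\theta_0^2/2)$,

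$$E\psi_1-c_0\alpha=E[\psi_1(1-c_0\Lambda)]\le E(1-c_0\Lambda)^+\to\Phi(q+\theta_0)-c_0p_0 .$$

This proves (a) in this case.

Let $\theta_0=0$. The terms in the expansion of $\Lambda$ are orthogonal, so $E(\Lambda-1+\theta Z)^2\le e^{\theta^2}-1-\theta^2=O(\theta^4)$. Hence

$$E\psi_1-\alpha=E[\psi_1(1-\Lambda)]=\theta E[\psi_1Z]+O(\theta^2).$$

In particular $E\psi_1\to p_0$. Finally,

$$E[\psi_1Z]\le E(Z+q)^+-qE\psi_1\to\Phi'(q)=\kappa,$$

where $EZ^2=1$ supplies uniform integrability.

**Proof of (b).** By Chebyshev's inequality, $\hat\tau/\tau\to1$ in probability. Identity (11) also holds conditionally on $\hat\tau$, and its right side is nonnegative. It thus suffices to treat $\hat\tau$ as a deterministic sequence with $\hat\tau/\tau\to1$. The $\zeta_j$ are then independent and identically distributed, with

$$|\zeta_j|\le\frac1{J\hat\tau}=O(K^{-1/4}),\qquad E\zeta_j\sim\frac\theta J,\qquad\operatorname{Var}\zeta_j\sim\frac1J .$$

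Also $\theta/J\to0$, because $\theta=O(\sqrt K)$.

Fix $\varepsilon\in(0,1)$ and $\rho>0$. Put $\nu=\lfloor(1-\varepsilon)J\rfloor$ if $\theta_0<\infty$, and $\nu=\lfloor\rho J/\theta\rfloor$ otherwise. In both cases $\nu\le(1-\varepsilon)J$ eventually, $\nu E\zeta_1$ and $\nu E\zeta_1^2$ are bounded, and $\nu|E\zeta_1^2-1/J|\to0$. By Kolmogorov's inequality, $\max_{j\le\nu}|Y_j|$ is bounded in probability.

For $t\le1-\varepsilon$ the derivatives of $\Psi$ up to order three are uniformly bounded, and $\Psi_t=-\Psi_{yy}/2$. Taylor's formula gives

$$\Psi\big(\tfrac jJ,Y_j\big)-\Psi\big(\tfrac{j-1}J,Y_{j-1}\big)=\ell_j\zeta_j+\tfrac12\Psi_{yy}\big(\tfrac{j-1}J,Y_{j-1}\big)\big(\zeta_j^2-\tfrac1J\big)+O\big(|\zeta_j|^3+\tfrac{|\zeta_j|}J+\tfrac1{J^2}\big).$$

The absolute remainders, summed over $j\le\nu$, tend to zero in mean. The second terms sum to a drift that tends to zero uniformly, plus a martingale with variance $O(\nu E\zeta_1^4)\to0$. By Doob's inequality,

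$$\max_{k\le\nu}\Big|\alpha+\sum_{j\le k}\ell_j\zeta_j-\Psi(k/J,Y_k)\Big|\to0\quad\text{in probability.}\tag{12}$$

With probability arbitrarily close to one, the values $\Psi(k/J,Y_k)$ for $k\le\nu$ lie in a fixed compact subset of $(0,1)$. Moreover $\ell_j/(J\hat\tau)\to0$ uniformly for $j\le\nu$. Induction on $j$ and (12) now show that, with probability tending to one, $\lambda_j=\ell_j$ for all $j\le\nu$.

Let $\theta_0<\infty$. For fixed $t\le1-\varepsilon$, the sum $Y_{\lfloor tJ\rfloor}$ is asymptotically normal with mean $\theta_0t$ and variance $t$. Hence $E\Psi_y(t,Y_{\lfloor tJ\rfloor})\to\Phi'(q+\theta_0t)$. By (11) and bounded convergence,

$$\liminf\frac{Ew_J-\alpha}\theta\ \ge\ \lim\frac1J\sum_{j\le\nu}E\ell_j=\int_0^{1-\varepsilon}\Phi'(q+\theta_0t)\,dt .$$

Letting $\varepsilon\downarrow0$ gives the first claim in (b).

Let $\theta_0=\infty$. Then $\nu/J\to0$ and $Y_\nu\to\rho$ in probability. By (12), $Ew_\nu\to\Phi(q+\rho)$, and by (11), $Ew_J\ge Ew_\nu$. Letting $\rho\to\infty$ gives $Ew_J\to1$. ∎
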